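# Limits of ODELoRA: Divergence of Low-Rank Adaptation at Arbitrarily Small Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) represents a weight update as a product of two thin factors. ODELoRA, introduced by Gao and Tan, trains the factors by applying Euler or Runge–Kutta solvers to a differential equation that imitates full fine-tuning and conserves the balance of the factors. Its convergence theory assumes that the computed factors stay bounded and nondegenerate. We show how far this assumption can be removed.

Suppose that the Hessian has spectrum in $[1-\delta,1+\delta]$ and that the minimizer has rank $r$ and smallest nonzero singular value $\sigma$. From every balanced start within distance $(1-\delta)\sigma$, the solvers converge linearly without the assumption. Just beyond distance $\sigma$, no uniform step size is safe. For every $\delta>0$, every $r\ge2$ and every small step size, we construct an objective and an open set of nondegenerate balanced starts from which the loss after $t$ steps eventually exceeds $e^{ct^2}$.

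At rank two, the same failure occurs from the standard LoRA initialization on explicit quadratics, at any given step size and with probability arbitrarily close to one. On these quadratics, Euler's method converges if the balancing term is deleted.

## 1 Introduction

Low-rank adaptation [2] is a standard way to fine-tune large models with few trainable parameters. Because its factorization is not unique, several optimizers act on the two factors jointly. Zhang and Pilanci [3] precondition the factor gradients. Wang et al. [4] match the first-order change of the product to a full gradient step. Castin et al. [5] rebalance the factors after every update. Gao and Tan [1] combine gradient matching and balance in one differential equation, ODELoRA, and discretize it by Euler's method, Heun's method (RK2) and the classical fourth-order method (RK4).

On the theoretical side, related methods converge locally at rates independent of the conditioning of the target [6, 7]. Gao and Tan prove linear convergence of their three solvers for strongly convex objectives and for matrix sensing.

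However, both of these theorems assume that the Gram matrices of the factors remain between two positive constants at every stage of every step [1, Assumption 2]. Conditions of this type also appear in later work [8]. Since the exact flow decreases the loss and conserves balance, one might expect the assumption to hold for almost every start once the step size is small enough.

In this paper, we prove this expectation inside an explicit radius and refute it just outside. Our contributions are the following.

1. We identify a divergence mechanism created by the balancing term. When one factor is ill conditioned, the solvers follow a limit map that does not depend on the step size. This map has attracting families of two-cycles along which the conditioning keeps worsening (Theorem 1).
2. We remove the trajectory assumption for balanced starts within distance $(1-\delta)\sigma$ of the minimizer (Theorem 2).
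3. We show that this radius cannot be raised above $\sigma$, even after discarding a null set of starts, for any $\delta>0$ and any rank $r\ge 2$ (Theorem 3).
4. We prove divergence from the standard initialization on quadratics, with high probability at rank two and with positive probability at every higher rank (Theorem 4).

Section 2 recalls ODELoRA. Section 3 develops the construction, and Section 4 states the main results. Section 5 gives a small example and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section fixes notation and recalls the field and the solvers of [1].

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, $M^\dagger$ is the pseudoinverse, and $\operatorname{sym}M=(M+M^\top)/2$. Coordinate vectors are $e_i$, and matrix units of the appropriate size are $E_{ij}$.

For $\delta\in(0,1)$, let $\mathcal F_\delta$ be the class of smooth functions $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ whose Hessian has spectrum in $[1-\delta,1+\delta]$ everywhere. The minimizer is $W^\star$ and the minimum is $\mathcal L^\star$.

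### 2.2 Low-Rank Adaptation and ODELoRA

We absorb the pretrained weights into $\mathcal L$ and write $W=BA$, where $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$. The pair $Z=(A,B)$ is *balanced* if $AA^\top=B^\top B$.

With $G=\nabla\mathcal L(BA)$ and $H=AA^\top+B^\top B$, the ODELoRA field $F=(F_A,F_B)$ is
$$
F_A=-B^\dagger G+XA,\qquad F_B=-(I-BB^\dagger)GA^\dagger-BX. \tag{1}
$$
The *balancing term* $X$ is the unique solution, necessarily symmetric, of
$$
HX+XH=2\operatorname{sym}(B^\dagger GA^\top). \tag{2}
$$
At $B=0$ this gives $F=(0,-GA^\dagger)$, as in [1].

Let $\mathcal PG=G-(I-BB^\dagger)G(I-A^\dagger A)$ be the orthogonal projection onto the tangent space. For full-rank factors, substitution gives
$$
BF_A+F_BA=-\mathcal PG,\qquad \operatorname{sym}(F_AA^\top-B^\top F_B)=0. \tag{3}
$$

### 2.3 Numerical Solvers

We number all stages consecutively. A solver with $p$ stages and step size $h$ computes
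$$
Z_{pt+i+1}=Z_{pt}+h\sum_{j=0}^{i}a_{ij}F(Z_{pt+j}),\qquad 0\le i<p.
$$
The word *solver* always refers to one of the following, listed by the rows of $(a_{ij})$:

- Euler: $(1)$.
- RK2: $(1)$, $(\frac12,\frac12)$.
- RK4: $(\frac12)$, $(0,\frac12)$, $(0,0,1)$, $(\frac16,\frac13,\frac13,\frac16)$.

We write $W_k=B_kA_k$ and $\mathcal L_t=\mathcal L(W_{pt})$. Since $a_{ii}\ne0$, the earlier field values can be eliminated, in the manner of Shu and Osher [16]:
$$
Z_{k+1}=c_kF(Z_k)+d_kZ_k+S_k. \tag{4}
$$
Here $c_k=ha_{ii}$ for $k=pt+i$, and $S_k$ is a linear combination of earlier stages of the same step. All coefficients are $p$-periodic, and $S_k=0$ when $p$ divides $k$.

A run *explodes* if it is defined for all $k$ and $\mathcal L_t-\mathcal L^\star\ge e^{ct^2}$ for some $c>0$ and all large $t$.

## 3 The Proposed Construction

We first describe the mechanism, then state it precisely, and finally compare it with known instabilities. Throughout this section $r\ge2$.

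### 3.1 Motivation

Suppose that $A$ is well conditioned and that $B$ has one small singular value, of relative size $\epsilon$. Then $X$ is typically of order $1/\epsilon$. By (3), the large parts of $F_A$ and $F_B$ cancel in the derivative of $BA$. A finite step also adds a multiple of $F_BF_A$, in which they do not cancel.

A single large step need not be fatal, because the method might recover. To exclude recovery, we track $\epsilon$ together with the normalized factors.

### 3.2 The Limit Map and Its Traps

**Definition 1.** A *shape* is a quadruple $\theta=(A,B,x,v)$ with
$$
\operatorname{rank}A=r,\quad \operatorname{rank}B=r-1,\quad Bx=0,\quad B^\top v=0,\quad \|B\|=\|x\|=\|v\|=1.
$$
Shapes that differ by the sign of $(A,B)$, of $x$ or of $v$ are identified. A pair $Z$ has shape $\theta$, *scale* $R>0$ and *defect* $\epsilon$ if
$$
Z=R\,(A,\;B+\epsilon vx^\top),\qquad 0<\epsilon<\sigma_{r-1}(B).
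$$

Shapes form a smooth manifold. Shape, scale and defect are read off from a singular value decomposition, and they are continuous on the open set of pairs that possess them.

Given a shape and a matrix $\Gamma\in\mathbb R^{m\times n}$, put $g=\Gamma^\top v$, $N=I-BB^\dagger$ and $H=AA^\top+B^\top B$. Define
$$
HX+XH=2\operatorname{sym}\big(x(Ag)^\top\big),\qquad A'=XA-xg^\top,\qquad B'=-BX. \tag{5}
$$
Call $(\theta,\Gamma)$ *regular* if $X$ is invertible and $A'$ has rank $r$. In that case put
$$
x'=X^{-1}x,\qquad v'=v+(N-vv^\top)\Gamma A^\dagger x',\qquad
\Lambda(\theta,\Gamma)=\frac{\|v'\|\,\|x\|\,\|B\|}{\|x'\|\,\|B'\|}. \tag{6}
$$
Note that $\|v'\|\ge1$. Let $\Phi(\theta,\Gamma)$ be the shape obtained by normalizing $(A',B',x',v')$.

Both $\Phi$ and $\Lambda$ depend on $\Gamma$ only through $N\Gamma$. They are unchanged when $\Gamma$, $x$ or $(A,B)$ is multiplied by a nonzero scalar, so we may compute with unnormalized representatives.

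**Lemma 1.** *Let $y=A^\top x$. The map $g\mapsto(X,A',B')$ in (5) is linear, and it sends $y$ to $(xx^\top,0,0)$. In the regular case:*

*(a) applying (5) to $(A',B',x')$ with the vector $-g$ gives $(X^{-1},A,B)$;*

*(b) $y':=A'^\top x'=y-(x^\top x')g$.*

*Proof.* The first claim follows from $Hx=Ay$ and $Bx=0$. For symmetric $X$, the first equation in (5) is equivalent to $\operatorname{sym}(A'A^\top-B^\top B')=0$. This condition is symmetric in the two pairs. Since $A=X^{-1}A'+x'g^\top$ and $B=-B'X^{-1}$, part (a) follows. Part (b) is a substitution. ∎

The next lemma shows that one stage of any solver follows $\Phi$.

**Lemma 2.** *Fix a regular $(\bar\theta,\bar\Gamma)$ and constants $c\neq0$, $d$ and $C_0$. The following holds uniformly for $(\theta,\Gamma)$ near $(\bar\theta,\bar\Gamma)$ and for small $\eta$. Let $Z$ have shape $\theta$, scale $R$, defect $\epsilon\le\eta$ and product $W$. Let $S=(S_A,S_B)$, and suppose that*
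$$
\|R^{-2}\nabla\mathcal L(W)-\Gamma\|\le\eta,\qquad \|S_A\|\le C_0R,\qquad \|S_B\|\le\eta R.
$$
*Then $cF(Z)+dZ+S$ has shape $\Phi(\theta,\Gamma)+O(\eta)$, defect $\epsilon(\Lambda(\theta,\Gamma)+O(\eta))$ and scale $\Theta(R/\epsilon)$.*

All of our examples satisfy the following condition.

**Assumption 1.** There are a linear map $\mathcal T$ and a two-dimensional subspace $\Pi\subset\mathbb R^n$ such that $\nabla\mathcal L(W)-W-\mathcal T(W)$ is bounded and every row of every $\mathcal T(W)$ lies in $\Pi$.

At large scales, Lemma 2 then applies with $\Gamma=BA+\mathcal T(BA)$. For this choice we write $\Phi(\theta)$ and $\Lambda(\theta)$, and we speak of regular shapes. Since $NBA=0$, only $\mathcal T$ matters, and $g\in\Pi$.

**Definition 2.** A regular shape $\theta^0=(A,B,x,v)$ is a *trap* if $\theta^1=\Phi(\theta^0)$ is regular, $\Phi(\theta^1)=\theta^0$, and the following hold:

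1. $A^\top x\in\Pi$.
2. $\Lambda(\theta^0)\Lambda(\theta^1)<1$.
3. With $(A,B,x)$ fixed, the derivative of the $v$-component of $\Phi^2$ with respect to $v$ has operator norm less than one at $\theta^0$.

The third condition is vacuous when $m=r$.

**Theorem 1.** *Let Assumption 1 hold and let $\theta^0$ be a trap. For every solver and every $h>0$ there is $\eta_*>0$ with the following property. If some stage $Z_k$ has shape at distance less than $\eta_*$ from $\theta^0$, and its defect and scale satisfy*
$$
\eta_k:=\max\Big\{\epsilon_k,\ R_k^{-2},\ \max_{j<k}\|Z_j\|/R_k\Big\}<\eta_*,
$$
*then the run explodes. Moreover, the smallest singular values of both factors tend to infinity.*

Lemma 2 and Theorem 1 are proved in Appendix A. The step size affects how closely a run must approach a trap, but not whether a trap exists.

### 3.3 Relations to Other Results

The curvature of the fixed-rank manifold is of order $1/\sigma_r$ [9], and standard integrators are known to need small steps near its boundary [10]. For the ProLand optimizer, Zhou et al. [8, Proposition C.4] give a one-step example showing that full rank alone yields no uniform safe step size. Li et al. [13] note that the second-order term of LoRA-Pro with its Sylvester choice depends on the factorization. These results concern accuracy or a single step. Theorem 1 shows that a run can fail permanently while its singular values become large.

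Unpreconditioned factor updates can diverge from large starts [11] or under gradient noise [12]. Our examples use exact gradients, and the starts in Theorems 3 and 4(a) do not grow as $h\to0$.

The closest precedent in spirit is the relaxed Newton method, which can have attracting cycles although the Newton flow converges almost everywhere [14, 15]. The idea of building an example around an attracting cycle comes from that literature. Here the cycles consist of shapes at infinite scale, and they arise from the symmetry in Lemma 1.

## 4 Theoretical Analysis

We first prove a guarantee that needs no assumption on the trajectory. We then show that its radius is asymptotically optimal, and finally treat the standard initialization.

### 4.1 Convergence without Trajectory Assumptions

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. Let $\mathcal L\in\mathcal F_\delta$ have a minimizer of rank $r$, and put $\sigma=\sigma_r(W^\star)$. Let $Z_0$ be balanced and satisfy*
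$$
\mathcal L_0-\mathcal L^\star\le\tfrac{1-\delta}{2}\rho^2\sigma^2,\qquad 0\le\rho<\sqrt{1-\delta^2}.
$$
*If $h\le c_*(1-\rho)^2$, then every stage of every solver has full-rank factors, and*
$$
\mathcal L_t-\mathcal L^\star\le\Big(1-\tfrac h2\big(\sqrt{1-\rho^2}-\delta\big)^2\Big)^t(\mathcal L_0-\mathcal L^\star).
$$
*Every balanced start with $\|W_0-W^\star\|<(1-\delta)\sigma$ satisfies the hypothesis for some such $\rho$.*

The proof, in Appendix B, combines a tangent-space estimate from [7] with a bound on the accumulated imbalance. The initial condition of the matrix sensing theorem in [1] implies $\rho<1-2\delta$, and it becomes more restrictive as the target factor $A^\star$ becomes ill conditioned. For balanced starts, Theorem 2 enlarges that region and removes the trajectory assumption. Its step size does not depend on the conditioning of the target.

### 4.2 Divergence from Balanced Initializations

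**Theorem 3.** *Let $r\ge2$, $m\ge r$, $n>r$ and $\omega\in(0,1)$. Put $W^\star=\sum_{i=1}^r(r+1-i)E_{ii}$, so that $\sigma_r(W^\star)=1$. There is $h_0=h_0(\omega)>0$ with the following property.*

*For every solver, every $h\in(0,h_0]$ and every $\delta\in(0,1)$, there exist $\mathcal L\in\mathcal F_\delta$ with minimizer $W^\star$ and an open set $\mathcal O$ of pairs that contains a balanced pair, such that every $Z_0\in\mathcal O$ satisfies*
$$
\|W_0-W^\star\|<1+\omega,\qquad \tfrac\omega8 I\prec A_0A_0^\top\prec(r+1)I,\qquad \tfrac\omega8 I\prec B_0^\top B_0\prec(r+1)I,
$$
*and the run from $Z_0$ explodes.*

The proof is in Appendix C. The bounds on the Hessian, the initial gradient and the initial Gram matrices do not depend on $h$. Hence no step size chosen from these bounds guarantees convergence, even for almost every balanced start.

When $m=r$ we have $\mathcal PG=G$, so the null-space condition of [1] holds in its strongest form. Thus Assumption 2 of [1] cannot be replaced by the same condition on the initial point. Together, Theorems 2 and 3 place the largest safe radius between $(1-\delta)\sigma$ and $\sigma$.

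### 4.3 Divergence from the Standard Initialization

The standard initialization [2] takes $B_0=0$ and a matrix $A_0$ with independent centered Gaussian entries of any fixed positive variance. Consider
$$
\mathcal L^{\tau}(W)=\tfrac12\|W\|^2+\delta\,(W_{11}W_{22}-W_{12}W_{21})-W_{11}-\tau W_{22}. \tag{7}
$$
This quadratic belongs to $\mathcal F_\delta$. Its minimizer is
$$
W^\star=\frac{(1-\delta\tau)E_{11}+(\tau-\delta)E_{22}}{1-\delta^2}.
$$
For small $\tau$ this matrix has rank two and condition number close to $1/\delta$.

**Theorem 4.** *Fix a solver, any $h>0$ and any $\delta\in(0,1)$, and use the standard initialization.*

*(a) Let $r=2$ and $m,n\ge2$. For almost every $A_0$, the run on $\mathcal L^\tau$ explodes for all sufficiently small $\tau\ne0$. In particular, the probability of explosion tends to one as $\tau\to0$.*

*(b) For every $r\ge2$, $m\ge r$ and $n>r$, there is a quadratic in $\mathcal F_\delta$, with a minimizer of rank at most $r$, on which the run explodes with positive probability.*

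The proof is in Appendix D. For $\delta=\frac12$, the Hessian in (7) has condition number 3 and the target has condition number close to 2. Only the initial gradient is ill conditioned.

The balancing term is responsible for the failure in (a). Apply Euler's method to (7) with $X=0$ in (1) and $\tau\neq0$. Almost surely $B_1$ has column space $\operatorname{span}(e_1,e_2)$, and this space contains the columns of every later gradient. Hence $B_t=B_1$ and $W_{t+1}=W_t-h\nabla\mathcal L^\tau(W_t)$ for $t\ge1$. This is gradient descent, which converges for every $h<2/(1+\delta)$.

## 5 A Toy Example

We illustrate Theorem 4(a) by an exact calculation. Take $m=n=2$ and Euler's method with $h=1$. As $\tau\to0$, the shapes of $Z_1,Z_2,\dots$ generated by $A_0=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ alternate between those of
$$
\left(\begin{pmatrix}1&1\\0&1\end{pmatrix},\begin{pmatrix}1&-1\\0&0\end{pmatrix}\right)
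\quad\text{and}\quad
\left(\begin{pmatrix}10&-8\\12&-3\end{pmatrix},\begin{pmatrix}2&3\\0&0\end{pmatrix}\right).
$$
The two matrices $X$ in (5) are proportional to $\begin{pmatrix}10&12\\12&15\end{pmatrix}$ and $\begin{pmatrix}140&-137\\-137&135\end{pmatrix}$. The two values of $\Lambda$ are $12/13$ and $13/262$.

The defect is therefore multiplied by about $6/131$ every two steps. Each step multiplies the size of the factors by a quantity of the order of the inverse defect.

## 6 Conclusion and Discussions

The trajectory assumption in the analysis of ODELoRA is unnecessary for balanced starts within radius $(1-\delta)\sigma$. Beyond radius $\sigma$, it excludes real failures of all three solvers, on objectives whose condition number is arbitrarily close to one.

The results have limits. The objectives depend on $h$, although in (7) only the linear term does. The open set in Theorem 3 may be very small, and its objective is not quadratic. The examples are not of the one-sided sensing form $\frac12\|WS-Y\|^2$ studied in [1].

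We also analyze the update rules without damping or rebalancing. In particular, Theorem 4 omits the rebalancing after the first step that is suggested in [1], whereas Theorem 3 starts from exact balance. It remains open to determine the exact radius for fixed $\delta$, to extend the high-probability statement to $r>2$, and to decide whether rebalancing at every step prevents explosion.

## References

1. Y. Gao and V. Y. F. Tan. ODELoRA: Training low-rank adaptation by solving ordinary differential equations. arXiv:2602.07479, 2026.
2. E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
3. F. Zhang and M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. ICML, 2024.
4. Z. Wang et al. LoRA-Pro: Are low-rank adapters properly optimized? ICLR, 2025.
5. V. Castin, K. Nadjahi, P. Ablin and G. Peyré. Balanced LoRA: Removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.
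6. T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. JMLR, 2021.
7. K. Wei, J.-F. Cai, T. F. Chan and S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. SIAM J. Matrix Anal. Appl., 2016.
8. C. Zhou, Y. Zeng, Q. Deng, D. Ge and Y. Ye. ProLand: A new infeasible manifold optimization method for LoRA fine-tuning. arXiv:2611.00236, 2026.
9. O. Koch and C. Lubich. Dynamical low-rank approximation. SIAM J. Matrix Anal. Appl., 2007.
10. C. Lubich and I. Oseledets. A projector-splitting integrator for dynamical low-rank approximation. BIT, 2014.
11. C. De Sa, K. Olukotun and C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. arXiv:1411.1134, 2014.
12. R. Wang, C. Liu and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
13. X. Li, Z. Sha, C. Yang and D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.
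14. D. Saupe. Discrete versus continuous Newton's method: A case study. Acta Appl. Math., 1988.
15. S. Plaza and N. Romero. Attracting cycles for the relaxed Newton's method. J. Comput. Appl. Math., 2011.
16. C.-W. Shu and S. Osher. Efficient implementation of essentially non-oscillatory shock-capturing schemes. J. Comput. Phys., 1988.

## Appendix A. Proof for the Divergence Mechanism

### A.1 Proof for Lemma 2

Replacing $(Z,G)$ by $(RZ,R^2G)$ multiplies $F$ by $R$, so we may assume $R=1$. Write $\hat B=B+\epsilon vx^\top$. Then
$$
\hat B^\dagger=B^\dagger+\epsilon^{-1}xv^\top,\qquad I-\hat B\hat B^\dagger=N-vv^\top,\qquad \hat B^\top\hat B=B^\top B+\epsilon^2xx^\top.
$$
Thus $\epsilon\hat B^\dagger G=xg^\top+O(\eta)$, and the solution of (2) is $\epsilon^{-1}(X+O(\eta))$, with $X$ from (5).

Let $(\tilde A,\tilde B)$ be the new pair multiplied by $\epsilon/c$. By (1),
$$
\tilde A=A'+O(\eta),\qquad
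\tilde B=-\hat B\,(X+O(\eta))-\epsilon(N-vv^\top)\Gamma A^\dagger+O(\epsilon\eta).
$$
Since $N\hat B=\epsilon vx^\top$, we obtain
$$
(I-N)\tilde B=B'+O(\eta),\qquad
N\tilde B=-\epsilon\big(vx^\top X+(N-vv^\top)\Gamma A^\dagger+O(\eta)\big).
$$
The projector $I-N$ has rank $r-1$. So the first matrix has rank exactly $r-1$, and it has a unit kernel vector $\tilde x=x'/\|x'\|+O(\eta)$.

Next, $\tilde B^\top\tilde B=\tilde B^\top(I-N)\tilde B+O(\epsilon^2)$, and the zero eigenvalue of the matrix on the right is uniformly separated from its other eigenvalues. The last right singular vector of $\tilde B$ is therefore $\tilde x+O(\epsilon^2)$. Its image under $\tilde B$ is
$$
N\tilde B\tilde x+O(\epsilon^2)=-\epsilon\big(v'/\|x'\|+O(\eta)\big).
$$
This determines the last singular value and the last left singular vector. The rest of $\tilde B$ is $B'+O(\eta)$. Normalizing proves all three claims. ∎

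### A.2 Proof for Theorem 1

Write $\theta=(\zeta,v)$ with $\zeta=(A,B,x)$, and let $\ell(\theta)=\operatorname{dist}(A^\top x,\Pi)$. Lemma 1(b), together with $g\in\Pi$ and $\|v'\|\ge1$, gives
$$
\ell(\Phi(\theta))\le\Lambda(\theta)\,\ell(\theta). \tag{8}
$$

We next show that, for $\theta$ near $\theta^0$,
$$
\zeta(\Phi^2(\theta))=\zeta(\theta)+O(\ell(\theta)). \tag{9}
$$
At $\theta^0$, the vector $g$ is not a multiple of $y$, because otherwise $X$ would be a multiple of $xx^\top$. Hence, near $\theta^0$, the vector $g$ and the projection of $y'$ onto $\Pi$ form a basis of $\Pi$.

The vector $g'\in\Pi$ used in the next application of (5) can therefore be written as
$$
g'=-ag+\kappa y'+O(\ell(\theta)),
$$
with $a$ and $\kappa$ continuous in $\theta$. By Lemma 1, the output of that application is $a(A,B)+O(\ell(\theta))$. Regularity of $\theta^1$ gives $a\ne0$ at $\theta^0$. Normalizing and taking kernel vectors proves (9).

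Now consider the run. Constants denoted by $C$ may depend on $h$, the solver, the objective and the trap. While the shapes are near the cycle and $\eta_j$ is small, (4), Assumption 1 and Lemma 2 give
$$
\theta_{j+1}=\Phi(\theta_j)+O(\eta_j),\qquad
\epsilon_{j+1}=\epsilon_j\big(\Lambda(\theta_j)+O(\eta_j)\big),\qquad
R_{j+1}=\Theta(R_j/\epsilon_j). \tag{10}
$$
These estimates imply $\eta_{j+1}\le C\epsilon_j$. They hold in the same way near any regular shape.

Combine (8)–(10) with Definition 2. There are $q<1$ and $\eta^\circ>0$ such that, whenever $\operatorname{dist}(\theta_j,\theta^0)$ and $\eta_j$ are below $\eta^\circ$,
$$
\begin{aligned}
\epsilon_{j+2}&\le q\epsilon_j,\\
\eta_{j+2}&\le C\epsilon_j,\\
\ell_{j+2}&\le q\ell_j+C\eta_j,\\
\|\zeta_{j+2}-\zeta_j\|&\le C(\ell_j+\eta_j),\\
\|v_{j+2}-v^0\|&\le q\|v_j-v^0\|+C(\|\zeta_j-\zeta^0\|+\eta_j).
\end{aligned}
$$
Here $\ell_j=\ell(\theta_j)$, and representatives are chosen close to $(\zeta^0,v^0)=\theta^0$.

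Sum over $j=k,k+2,\dots$ for as long as these bounds apply. The first two give $\sum\eta_j\le C\eta_k$. The third gives $\sum\ell_j\le C(\ell_k+\eta_k)$. Since $\ell(\theta^0)=0$, the last two then give
$$
\operatorname{dist}(\theta_{j+2},\theta^0)+\eta_{j+2}\le C\big(\operatorname{dist}(\theta_k,\theta^0)+\eta_k\big).
$$
For small $\eta_*$ the right side is below $\eta^\circ$. By induction, the bounds hold for all such $j$.

Thus $\epsilon_j$ decays geometrically, and (10) yields $\log R_j\ge cj^2$ for large $j$. The product $BA$ is nonzero at both shapes of the cycle, so $\|W_j\|=\Theta(R_j^2)$. Strong convexity now gives explosion. Finally, $\sigma_r(A_j)=\Theta(R_j)$ and $\sigma_r(B_{j+1})=R_{j+1}\epsilon_{j+1}=\Theta(R_j)$. ∎

## Appendix B. Proof for Theorem 2

All implied constants in this appendix are absolute. Put $\mathcal I(Z)=AA^\top-B^\top B$.

**Lemma 3.** *Let $A_0A_0^\top\succeq\gamma I$ and $B_0^\top B_0\succeq\gamma I$, and put $\chi=\|\mathcal P_0G_0\|$. If $\beta=h(2+\|G_0\|/\gamma)$ is below an absolute constant, then all stages of the next step have full-rank factors, and*
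$$
\mathcal L(W_p)\le\mathcal L(W_0)-\tfrac h2\chi^2,\qquad \|\mathcal I(Z_p)-\mathcal I(Z_0)\|=O(h^2\chi^2/\gamma).
$$

*Proof.* By the second identity in (3), $F$ is orthogonal to $(XA,-BX)$. Therefore
$$
\|F\|^2\le\|B^\dagger G\|^2+\|(I-BB^\dagger)GA^\dagger\|^2\le\frac{\|\mathcal PG\|^2}{\min\{\sigma_r(A),\sigma_r(B)\}^2}.
$$
Suppose that every stage $j<i$ has $\|\mathcal P_jG_j\|\le2\chi$ and factor singular values at least $\sqrt\gamma/2$. Then $\|F(Z_j)\|\le4\chi/\sqrt\gamma$, and so
$$
\|Z_i-Z_0\|\le4h\chi/\sqrt\gamma\le4\beta\sqrt\gamma.
$$
Expanding the product and applying (3) at each stage gives
$$
W_i-W_0=-h\sum_{j<i}a_{i-1,j}\mathcal P_jG_j+O(h^2\chi^2/\gamma)=O(h\chi). \tag{11}
$$
In operator norm, the projectors onto the row space of $A$ and the column space of $B$ each move by at most $\|Z_i-Z_0\|/\sqrt\gamma$. Hence $\mathcal P_iG_0=\mathcal P_0G_0+O(\beta\chi)$. By (11) and smoothness, also $\mathcal P_iG_i=\mathcal P_0G_0+O(\beta\chi)$. For small $\beta$ this closes the induction.

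It also gives
$$
\langle G_0,\mathcal P_jG_j\rangle=\langle\mathcal P_jG_0,\mathcal P_jG_j\rangle=(1+O(\beta))\chi^2.
$$
The weights in the last row sum to one, so (11) and smoothness yield $\mathcal L(W_p)\le\mathcal L(W_0)-(1-O(\beta))h\chi^2$.

Finally, expand the quadratic map $\mathcal I$ in the same way. Its first-order terms vanish by (3), and the remaining terms are $O(h^2\chi^2/\gamma)$. ∎

To prove the theorem, set $\gamma=(1-\rho)\sigma/2$. Suppose that Lemma 3 has applied to the first $t$ steps. Let $(A,B)$ be the current iterate and put $E=BA-W^\star$.

The loss has not increased, so $\|E\|\le\rho\sigma$. Hence $\sigma_r(BA)\ge2\gamma$ and $\|G\|\le2\sigma$. Summing the two estimates of Lemma 3 gives
$$
\|\mathcal I(A,B)\|=O\big(h(\mathcal L_0-\mathcal L^\star)/\gamma\big)=O(c_*\gamma),
$$
which is at most $\gamma$ for small $c_*$.

Let $\lambda$ be the smallest eigenvalue of $Q=B^\top B$. Testing $Q^{1/2}AA^\top Q^{1/2}$ on a corresponding eigenvector gives
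$$
4\gamma^2\le\sigma_r(BA)^2\le\lambda(\lambda+\gamma).
$$
So $\lambda\ge\gamma$, and the same argument applies to $AA^\top$. Since $\beta\le6c_*$, Lemma 3 applies to the next step. By induction it applies to every step.

For the rate, use $W^\star=W^\star W^{\star\dagger}W^\star$, as in [7], to obtain
$$
\|E-\mathcal PE\|=\|(I-BB^\dagger)E\,W^{\star\dagger}E(I-A^\dagger A)\|\le\|E\|^2/\sigma\le\rho\|E\|.
$$
Since $\|G-E\|\le\delta\|E\|$, it follows that $\|\mathcal PG\|\ge(\sqrt{1-\rho^2}-\delta)\|E\|$. Together with $\mathcal L-\mathcal L^\star\le\frac{1+\delta}2\|E\|^2\le\|E\|^2$, Lemma 3 gives the stated rate.

For the last assertion, take $\rho^2=\frac{1+\delta}{1-\delta}\|W_0-W^\star\|^2/\sigma^2$. ∎

## Appendix C. Proof for Divergence from Balanced Initializations

### C.1 Construction of a Trap

A vector is *cyclic* for a symmetric matrix if it is orthogonal to no eigenvector of that matrix.

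**Lemma 4.** *Let $n>r\ge2$ and let $A$ have rank $r$. Let $B$ have column space $\operatorname{span}(e_1,\dots,e_{r-1})$ and a unit kernel vector $x$ that is cyclic for $H$. For every $g$ outside a proper algebraic subset of $\mathbb R^n$, there is a quadratic form $D$, depending only on the first $r$ rows of $W$, such that:*

- *the rows of $\mathcal T=\nabla D$ lie in a fixed plane $\Pi$;*
- *$N\mathcal T(BA)=e_rg^\top$;*
- *the normalization of $(A,B,x,e_r)$ is a trap for $\mathcal T$.*

*Proof.* **Choice of $g$.** With $y=A^\top x$ and the notation of (5), we require:

1. $g$ is not in the row space of $A$.
2. $X$ is invertible and $x^\top X^{-1}x\ne0$.
3. The $m\times2$ matrices $BA\,[y,g]$ and $B'A'\,[y,g]$ are linearly independent.

These conditions fail only on an algebraic set, so it suffices to find one $g$ that satisfies them. Take $g=A^\dagger x+g_0$ with $0\ne g_0\in\ker A$. Then condition 1 holds and $Ag=x$. Hence
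$$
X=2\int_0^\infty e^{-sH}xx^\top e^{-sH}\,ds,
$$
which is positive definite by cyclicity. This gives condition 2.

The vector $x$ is not an eigenvector of $H$. It is not an eigenvector of $X$ either: if $Xx=\mu x$, then (5) gives $(\mu I+X)Hx=2x$, so $Hx=x/\mu$. Consequently
$$
BAg=0,\qquad BAy=BHx\neq0,\qquad B'A'g=\|g\|^2BXx-BX^2x.
$$
The last vector is nonzero for large $g_0$, which gives condition 3.

**The cycle.** Let $\Pi=\operatorname{span}(y,g)$, with orthogonal projector $P_\Pi$. Put $g'=-g+\kappa y'\in\Pi$, where $\kappa$ is chosen below. By condition 3, there is a linear map $T:\mathbb R^{m\times n}\to\Pi$ that depends only on the first $r-1$ rows of $WP_\Pi$ and satisfies
$$
T(BA)=g,\qquad T(B'A')=g'.
$$
Set $D(W)=e_r^\top W\,T(W)$. Then $D(W)=D(WP_\Pi)$, so the rows of $\nabla D$ lie in $\Pi$. Moreover $N\nabla D(W)=e_rT(W)^\top$.

By Lemma 1, applying (5) at $(A',B',x')$ with the vector $g'$ returns $(A,B)$, with
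$$
X'=X^{-1}+\kappa x'x'^\top.
$$
Put $\lambda=1+\kappa\,x^\top X^{-1}x$. Then $X'x=\lambda x'$ and $\det X'=\lambda/\det X$. By condition 2, $\lambda$ can be given any value.

If $\lambda\ne0$, both steps are regular, both preserve $v=e_r$, and the second returns the kernel vector $x/\lambda$. By (6), the product of the two values of $\Lambda$ is $|\lambda|$.

**Stability of $v$.** Perturb $e_r$ by a small vector $u$ orthogonal to $e_1,\dots,e_r$, and normalize. This only rescales $g$, so the first three components of the next shape do not change. By (6), the two steps multiply $u$, to first order, by
$$
a=1-g^\top A^\dagger x'\qquad\text{and}\qquad a'=1-g'^\top A'^\dagger x/\lambda.
$$
Put $z=A^\dagger x'$. From (5) we have $A'z=ax$ and $AA'^\dagger x=a'\lambda x'$. Hence $A^\dagger A\,A'^\dagger A'z=aa'\lambda z$. Pairing with $z$ gives
$$
aa'\lambda=\lambda_0:=\|A'^\dagger A'z\|^2/\|z\|^2\in[0,1].
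$$
This number does not depend on $\kappa$.

If $\lambda_0=1$, then $z=A'^\top b=A^\top Xb-(x^\top b)g$ for some $b$. Condition 1 forces $x^\top b=0$. Then $\|z\|^2=b^\top Xx'=b^\top x=0$, which is impossible. So $\lambda_0<1$.

Choose $\lambda\in(\lambda_0,1)$. Then $|aa'|<1$, and all conditions of Definition 2 hold. ∎

### C.2 Proof for Theorem 3

**Step 1: a balanced run that loses rank.** Start with the objective $\frac12\|W-W^\star\|^2$. Put $\beta_i=\sqrt{r+1-i}$ and
$$
A(\alpha)=\sum_{i<r}\beta_iE_{ii}-\alpha E_{rr},\qquad B(\alpha)=\sum_{i<r}\beta_iE_{ii}+\alpha E_{rr}.
$$
These pairs are balanced. For $\alpha\neq0$ they have $G=-(1+\alpha^2)E_{rr}$ and $X=\frac{1+\alpha^2}{2\alpha^2}E_{rr}$. The solver therefore preserves this family and acts on it as on the scalar equation
$$
\dot\alpha=f(\alpha)=-\frac{1+\alpha^2}{2\alpha}.
$$
On $(0,1)$ we have $f\le-1$ and $f'>0$.

Let $\psi$ denote one full step, and put $\bar\alpha=\sqrt{\omega/2}$. Choose $h_0$ so that, for $h\le h_0$, the step from $\bar\alpha$ has positive stages and $\psi(\bar\alpha)>\bar\alpha/2$. Let $(\underline\alpha,\bar\alpha]$ be the maximal interval on which the starting value and all internal stages are positive.

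On this interval every stage is an increasing function of $\alpha$. Also $\psi'\ge1$ and $\psi(\alpha)\le\alpha-h$. As $\alpha\downarrow\underline\alpha$, the starting value or an internal stage tends to zero. All weights in the last row are positive, so $\psi\to-\infty$.

Every point of $[0,\bar\alpha/2]$ thus has a preimage in the interval, and that preimage is larger by at least $h$. Pulling back $0$ repeatedly gives $\alpha_0\in(\bar\alpha/2,\bar\alpha]$ and a multiple $k$ of $p$ such that
$$
\alpha_0,\dots,\alpha_{k-1}>0=\alpha_k.
$$
For each of the three solvers, the $p$ evaluation points of a step strictly decrease, because $f$ is negative and increasing. Each of them also strictly decreases from one step to the next. Hence $\alpha_{k-1}<\alpha_j$ for all $j<k-1$.

We can therefore fix smooth compactly supported functions $\phi_1$ and $\phi_2$, equal to one near $W_{k-1}$ and near $W_k$ respectively. We take their supports to be disjoint and to avoid $W^\star,W_0,\dots,W_{k-2}$.

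**Step 2: adjusting the landing point.** Let
$$
\Delta=E_{r,r+1}+\sum_{i<r}(\alpha_{k-1}E_{ri}+\beta_iE_{ir}),\qquad K_1=-\vartheta\,c_{k-1}^{-1}B_{k-1}\Delta,
$$
where $\vartheta>0$ is small. The matrix $\Delta A_{k-1}^\top$ is skew-symmetric. Adding $K_1$ to the gradient at stage $k-1$ therefore changes neither $X$ nor $F_B$. It replaces $Z_k$ by
$$
(A,B)=(A(0)+\vartheta\Delta,\ B(0)).
$$
Columns $1,\dots,r-1,r+1$ show that $A$ has rank $r$. The kernel vector of $B$ is $x=e_r$.

The matrix $H$ is a perturbation of $\operatorname{diag}(2\beta_1^2,\dots,2\beta_{r-1}^2,0)$, whose eigenvalues are distinct. For $i<r$ we have $H_{ri}=\vartheta\alpha_{k-1}\beta_i+O(\vartheta^2)$. So the eigenvector near $e_i$ has last coordinate
$$
\vartheta\alpha_{k-1}/(2\beta_i)+O(\vartheta^2)\ne0.
$$
The remaining eigenvector is near $e_r$. Thus $x$ is cyclic for small $\vartheta$.

**Step 3: the objective.** Choose $g$ close to $-e_r$, and a quadratic form $D$, as in Lemma 4. Let $\theta^0$ be the resulting trap, and put $K_2=e_r(g+e_r)^\top$. Let $\phi_3$ be smooth, compactly supported, and equal to one on an open ball containing $W^\star$, $W_0,\dots,W_{k-1}$ and $BA$. Define
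$$
\mathcal L(W)=\tfrac12\|W-W^\star\|^2+\phi_1(W)\langle K_1,W\rangle+\phi_2(W)\langle K_2,W\rangle+\delta'(1-\phi_3(W))D(W).
$$
Choose $\vartheta$, then $\|g+e_r\|$, and then $\delta'>0$ sufficiently small. Then $\mathcal L\in\mathcal F_\delta$, and $\phi_2=1$ near $BA$.

The minimizer is still $W^\star$. Assumption 1 holds with $\mathcal T=\delta'\nabla D$, and the factor $\delta'$ does not affect the trap. The run from $\alpha_0$ reaches $Z_k=(A,B)$, where
$$
N\nabla\mathcal L(BA)=-E_{rr}+K_2=e_rg^\top. \tag{12}
$$

**Step 4: entering the trap.** Replace $\alpha_0$ by a nearby value $\alpha\ne\alpha_0$. The rows of $B_k$ below row $r$ remain zero.

At $\alpha_0$, the derivative of $(B_k)_{rr}$ with respect to $\alpha$ is $(\psi^{k/p})'(\alpha_0)+O(\vartheta)$. This is positive, provided $\vartheta$ was chosen small enough. So the determinant of the top $r\times r$ block of $B_k$ has a simple zero at $\alpha_0$.

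As $\alpha\to\alpha_0$, the stage $Z_k$ therefore has a positive defect tending to zero and a shape tending to $\theta^0$. Since $S_k=0$, Lemma 2 and (12) give $\theta_{k+1}\to\Phi(\theta^0)$ and $\eta_{k+1}\to0$. Then (10) gives $\theta_{k+2}\to\theta^0$ and $\eta_{k+2}\to0$.

Fix $\alpha$ so close to $\alpha_0$ that Theorem 1 applies at stage $k+2$. All stages up to that one have full-rank factors, so they depend continuously on $Z_0$. The hypotheses of Theorem 1 are open, and they therefore hold on a neighborhood $\mathcal O$ of the balanced pair $(A(\alpha),B(\alpha))$.

At this pair, $\|W_0-W^\star\|=1+\alpha^2$, and both Gram matrices equal $\operatorname{diag}(r,\dots,2,\alpha^2)$. Since $\omega/8<\alpha_0^2\le\omega/2$, the stated bounds hold if $\alpha$ is close to $\alpha_0$ and $\mathcal O$ is small. ∎

## Appendix D. Proof for Divergence from the Standard Initialization

### D.1 Global Dynamics of the Limit Map at Rank Two

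For the objective (7), all rows of $B_k$ and $G_k$ below the second remain zero. We may therefore take $m=2$.

Let $J=E_{21}-E_{12}$, in the appropriate size. Assumption 1 holds with $\mathcal T(W)=\delta JWJ^\top$ and $\Pi=\operatorname{span}(e_1,e_2)$. Its bounded remainder is uniform for $|\tau|\le1$, and hence so are the constants in Appendix A.

Consider shapes with $B=\pm e_1b^\top$ and $v=e_2$. The map $\Phi$ preserves this class. On it, $g$ is a nonzero multiple of $JA^\top b$, so we may take $g=JA^\top b$.

**Lemma 5.** *If $\theta$ is such a shape and every $\Phi^k(\theta)$ is regular, then $\Phi^{2k}(\theta)$ converges to a trap.*

*Proof.* Choose a unit vector $\tilde b$ with $b^\top H\tilde b=0$, and put
$$
s=b^\top\tilde b,\qquad w=A^\top b,\qquad z=A^\top\tilde b.
$$
Then $w^\top z=-s$, and $g=Jw$ is orthogonal to $w$. Also put
$$
H_1=b^\top Hb=1+\|w\|^2,\qquad H_2=\tilde b^\top H\tilde b=s^2+\|z\|^2,\qquad\lambda=-H_2/H_1.
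$$
Rescale $x$ so that $x^\top\tilde b=1$.

Testing (5) on $(b,b)$ gives $b^\top HXb=0$. So $Xb=\mu\tilde b$ for some $\mu$. Write $X\tilde b=\mu'b+\nu\tilde b$. Testing on $(b,\tilde b)$ and $(\tilde b,\tilde b)$, and using the symmetry of $X$, gives
$$
\mu'=\lambda\mu,\qquad \nu H_2=g^\top z,\qquad \nu s=(1-\lambda)\mu.
$$
Since $\det X=-\lambda\mu^2$, the matrix $X$ is invertible exactly when $s\,g^\top z\ne0$. In dimension two, (6) reduces to $\Lambda=|\det X|/\|Xb\|^2=|\lambda|$.

The next shape is represented by $(A'/\mu,\ \mp e_1\tilde b^\top)$. We have $(A'/\mu)^\top b=z$ and
$$
w^+:=(A'/\mu)^\top\tilde b=\lambda w+\frac{1-\lambda}{s}\Big(z-\frac{H_2}{g^\top z}\,g\Big).
$$
Taking inner products and projections yields
$$
z^\top w^+=-s,\qquad w^\top w^+=-(1+H_2),\qquad
P_{\Pi^\perp}(w^+-z/s)=\lambda P_{\Pi^\perp}(w-z/s). \tag{13}
$$
The first identity says that $b$ and $\tilde b$ are orthogonal for the new matrix $H$. So they exchange roles at every step, while $s$, $z$ and $H_2$ stay fixed.

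Index the orbit by $k$. The second identity and the Cauchy–Schwarz inequality give
$$
|\lambda_k\lambda_{k+1}|=\frac{H_2^2}{(1+\|w_k\|^2)(1+\|w_{k+1}\|^2)}\le\Big(\frac{H_2}{2+H_2}\Big)^2<1. \tag{14}
$$
By the third identity, $P_{\Pi^\perp}(w_k-z/s)$ tends to zero geometrically.

Regularity implies $J^\top z\ne0$. Let $e=J^\top z/\|J^\top z\|$, which lies in $\Pi$ and is orthogonal to $z$. Write $w_k=\xi_ke+u_k$ with $u_k\perp e$. Then $g_k^\top z=\xi_k\|J^\top z\|$, so every $\xi_k$ is nonzero.

The vector $u_k$ is determined affinely by $P_{\Pi^\perp}w_k$ and the relation $z^\top w_k=-s$. Hence it converges geometrically. By (13),
$$
\xi_k\xi_{k+1}=-(1+H_2+u_k^\top u_{k+1}). \tag{15}
$$
The right side converges geometrically to a nonzero number. So $\xi_{k+2}/\xi_k\to1$ geometrically, and the even and odd subsequences of $(\xi_k)$ have nonzero limits.

At both limits, $w$ and $z$ are independent and $g^\top z\ne0$. The two limit shapes are therefore regular and are exchanged by $\Phi$. Since $x$ is parallel to $\tilde b-sb$, the vector $A^\top x$ is parallel to $z-sw$, which lies in $\Pi$ in the limit. Finally, (14) gives the second condition of Definition 2, and the third is vacuous. ∎

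### D.2 Proof for Theorem 4

**Part (a).** The first stage is
$$
Z_1=\big(A_0,\ c_0(E_{11}+\tau E_{22})A_0^\dagger\big).
$$
Almost surely the first two columns of $A_0$ are independent, so $B_1$ is invertible for $\tau\ne0$. As $\tau\to0$, the defect of $Z_1$ tends to zero. Its shape tends to the shape $\theta(A_0)$ determined by $(A_0,e_1b^\top)$, where $b=c_0(A_0A_0^\top)^{-1}A_0e_1$.

We claim that the entire orbit of $\theta(A_0)$ is almost surely regular. Without normalization, and with $x=Jb$, the iteration (5) is rational in $(A,b)$. So regularity of the first $k$ steps amounts to the nonvanishing of finitely many rational functions of $A_0$. It suffices to find one $A_0$ whose entire orbit is regular.

Take $A_0=E_{11}+E_{12}+E_{22}$. Then $b$ is parallel to $(1,-1)^\top$, which is not an eigenvector of $A_0A_0^\top$. Hence $s\neq0$. The vectors $w$ and $z$ are independent and lie in $\Pi$, so $\xi_0\ne0$. By (13), every $w_k$ stays in $\Pi$, and so $u_k$ is constant. Then (15) shows inductively that every $\xi_k$ is nonzero. This proves the claim.

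Now fix any $A_0$ outside the exceptional null sets, and let $\theta^0$ be the trap given by Lemma 5. At stage 1, $S_1$ is a multiple of $(A_0,0)$, so its $B$-part vanishes. The constant part of the gradient tends to $-E_{11}$, which $N$ annihilates. Lemma 2 therefore gives $\theta_2\to\Phi(\theta(A_0))$ and $\eta_2\to0$ as $\tau\to0$.

By (10), for each fixed $j\ge1$,
$$
\theta_{2j+1}\to\Phi^{2j}(\theta(A_0)),\qquad \eta_{2j+1}\to0.
$$
Choose $j$ so that $\Phi^{2j}(\theta(A_0))$ is within $\eta_*/2$ of $\theta^0$. Then Theorem 1 applies for all sufficiently small $\tau\ne0$. The statement about probability follows by dominated convergence.

**Part (b).** Take any pair $(A,B)$ constructed in Step 2 of Appendix C.2, and take $g$ and $D$ from Lemma 4. For small $\delta'>0$, define
$$
\mathcal L(W)=\tfrac12\|W\|^2+\delta'D(W)-c_0^{-1}\big\langle(B+\tau E_{rr})A,\ W\big\rangle.
$$
This quadratic lies in $\mathcal F_\delta$. Its minimizer is supported on the first $r$ rows, so it has rank at most $r$. Assumption 1 holds uniformly for $|\tau|\le1$.

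The start $(A,0)$ gives $Z_1=(A,B+\tau E_{rr})$. For small $\tau\ne0$, the shape of $Z_1$ is the trap. Also $N\nabla\mathcal L(W_1)\to\delta'e_rg^\top$ as $\tau\to0$.

As in part (a), Lemma 2 and (10) show that $Z_3$ satisfies the hypotheses of Theorem 1 for some small $\tau\ne0$. By continuity, the same holds for all $A_0$ in a neighborhood of $A$. That neighborhood has positive Gaussian measure. ∎
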